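# Exact AnyPrice Shares for Mixed Goods with Arbitrary Entitlements and Bounded Indivisibility Ratio

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the division of a cake and a set of indivisible goods among additive agents with arbitrary entitlements. Without the cake, the AnyPrice share (APS) can be guaranteed only approximately. We ask how small the *indivisibility ratio*, the fraction of an agent's value that lies in indivisible goods, must be for the guarantee to become exact.

We give a polynomial-time algorithm under which every agent with ratio at most $\sqrt2-1$ receives her full APS, and even her truncated proportional share. If all entitlements are at most $b$, the same holds up to ratio $\frac12-\sqrt b$. Conversely, APS allocations can fail to exist at ratios arbitrarily close to $\frac12$, even with arbitrarily small entitlements. The threshold thus lies between $\sqrt2-1$ and $\frac12$, and it tends to $\frac12$ as the largest entitlement tends to zero. For mixed chores, with the ratio bound imposed on all agents, the threshold obeys the same bounds.

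## 1 Introduction

An estate or a dissolved partnership usually contains both divisible and indivisible assets, and its claimants often have unequal rights. If everything is divisible, an agent with entitlement $b_i$ can be given a $b_i$ fraction of her total value. If nothing is divisible, a standard benchmark is the *AnyPrice share* (APS) of Babaioff et al. [2021], and even this weaker benchmark cannot always be met.

Li et al. [2024] proposed to measure where an agent stands between these extremes by her *indivisibility ratio* $\alpha_i$. For equal entitlements, they showed that proportionality can be achieved up to an $\alpha_i$ fraction of one good (PROP$\alpha$). This error shrinks with $\alpha_i$, but it does not vanish at any positive ratio. We ask whether the error can be removed altogether:

> Is there a constant ratio below which every agent can be given her exact share, whatever the entitlements, the number of agents and the sizes of the goods? If so, how large is it?

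The cake counts towards the shares, so it is not spare money that can pay for rounding errors. The shares may add up to the whole estate, and then no agent may be overpaid at all.

**Example.** Three agents have entitlements $(0.2,0.4,0.4)$ and the following common utility.

| | $o_1$ | $o_2,\dots,o_{11}$ | cake | $\alpha$ |
|---|---|---|---|---|
| $u(\cdot)$ | $0.2$ | $0.02$ each | $0.6$ | $0.4$ |

Each agent's truncated proportional share (defined in Section 2) equals her entitlement. So if agent 1 receives $o_1$, she must receive nothing else. The usual rounding of the proportional fractional allocation gives her two or three goods, and with probability $0.2$ these include $o_1$. No division of the cake repairs such an outcome. Here a good allocation is easy to find by hand. In general, overpayment must be avoided while agents disagree both on the goods and on their worth relative to the cake.

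### 1.1 Main Results

All utilities are additive. Let $b_{\max}$ be the largest entitlement, and put
$$\gamma^*=\max\Big\{\sqrt2-1,\ \tfrac12-\sqrt{b_{\max}}\Big\}.$$

In Section 3, we give a polynomial-time algorithm under which every agent with $\alpha_i\le\gamma^*$ receives her *truncated proportional share* (TPS), which is at least her APS (Theorem 3.1). The guarantee is customized: it holds for such an agent whatever the ratios of the others. The main tool is a sequence of gambles in which no agent loses in expectation and no agent is ever overpaid.

We then show that for every $n\ge5$ there is an $n$-agent instance with no APS allocation in which all ratios are below $\frac12+\frac1n$ and all entitlements are below $\frac{3}{2n}$ (Theorem 3.7).

Let $\alpha^*(b)$ be the supremum of all $\gamma$ such that every instance with entitlements at most $b$ and ratios at most $\gamma$ has an APS allocation. The two theorems give
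$$\max\Big\{\sqrt2-1,\ \tfrac12-\sqrt b\Big\}\ \le\ \alpha^*(b)\ \le\ \tfrac12\qquad(0<b\le1).$$
The threshold is therefore exactly $\frac12$ in the limit of small entitlements. For fixed $b$ we do not close the remaining gap.

In Section 4, we prove the same two bounds for mixed chores. In Section 5, we derive consequences for proportionality, PROP$\alpha$, Pareto optimality and the maximin share.

### 1.2 Related Work

Bei et al. [2021a] introduced the mixed goods model; see Liu et al. [2024] for a survey. The closest result is due to Bei et al. [2021b] and concerns the maximin share (MMS) with equal entitlements. They show that an exact MMS allocation exists if each agent values the cake at least $n-1$ times her MMS. When her MMS is $1/n$, this requires $\alpha_i\le1/n$. We are not aware of an earlier exact guarantee at a constant ratio for arbitrary entitlements. Approximate shares in other models of partial divisibility are studied by Bei et al. [2026] and by Feige and Gafni [2026]. In work on subsidies, such as Wu et al. [2023], the money is external and is not counted in the shares.

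For indivisible goods, exact MMS allocations, and hence APS allocations, need not exist [Kurokawa et al., 2018]. The best MMS approximation factor tends to 1 as $n$ grows [Lin et al., 2026], but it is at most $1-\Omega(1/\log n)$ [Feige and Grinberg, 2026]. For arbitrary entitlements, Babaioff et al. [2021] obtain $3/5$ of the APS through a bidding game, and Feige and Huang [2023] approximate the APS for chores.

We use several known ideas. The reduction to ordered instances is due to Bouveret and Lemaître [2016]. Treating the cake as homogeneous and dividing it at the end follows Bei et al. [2021b]. Our stakes resemble the budgets of the bidding game, and our gambles are inspired by pivotal sampling [Deville and Tillé, 1998; Srinivasan, 2001]. Standard rounding [Shmoys and Tardos, 1993; Budish et al., 2013] keeps each agent within one good of her expected value. It suffices for our problem when every good is worth at most $b_i(1-\alpha_i)$ to each agent $i$. Our analysis needs no bound on individual goods.

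## 2 Preliminaries

There are agents $N=\{1,\dots,n\}$, a set $M$ of $m$ indivisible goods, and a cake $C=[0,1]$. A bundle consists of some goods and a measurable piece of cake. An allocation $(A_1,\dots,A_n)$ partitions $M\cup C$ into bundles.

Agent $i$ has a nonnegative additive utility $u_i$, given on $C$ by an integrable density and normalized so that $u_i(M\cup C)=1$. She has an entitlement $b_i>0$, and $\sum_i b_i=1$. Her *indivisibility ratio* is $\alpha_i=u_i(M)$. We write $c_i=u_i(C)=1-\alpha_i$.

**Definition 2.1 (APS & TPS).**

- $\mathrm{APS}_i$ is the supremum of all $t$ for which some random bundle is always worth at least $t$ to agent $i$, and contains each good and each point of the cake with probability at most $b_i$.
- $\mathrm{TPS}_i$ is the largest $t\ge0$ such that
$$b_i\Big(\sum_{g\in M}\min\{u_i(g),t\}+c_i\Big)\ge t.\tag{1}$$

An allocation is an *APS allocation* if $u_i(A_i)\ge\mathrm{APS}_i$ for all $i$. Without cake, these are the definitions of Babaioff et al. [2021].

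**Observation 2.2.** Inequality (1) holds for all $t\in[0,\mathrm{TPS}_i]$. Moreover, $\max\{\mathrm{APS}_i,\,b_ic_i\}\le\mathrm{TPS}_i\le b_i$.

*Proof.* The left side of (1) is concave in $t$ and lies between $b_ic_i$ and $b_i$. This gives everything except the comparison with the APS. A bundle worth at least $t$ is still worth at least $t$ after each good is truncated at $t$. Taking expectations over the random bundle in Definition 2.1 gives (1). ∎

For running times, we assume that $b_i$, $c_i$ and $u_i(g)$ are rational, and that each Robertson–Webb cut or evaluation query takes unit time. We use the following published results.

**Fact 2.3.** Let $x_1,\dots,x_n\ge0$ sum to 1. The cake has a partition with $u_i(C_i)=x_ic_i$ for all $i$ [Dubins and Spanier, 1961]. If the $x_i$ are rational with common denominator $D$, a partition with $u_i(C_i)\ge x_ic_i$ can be found with $O(n\log D)$ queries [Cseh and Fleiner, 2020].

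We may assume that the instance is *ordered*, meaning that $u_i(g_1)\ge\dots\ge u_i(g_m)$ for all $i$. To see this, sort each agent's values, which changes no share or ratio, and solve the sorted instance. Then, for $h=1,\dots,m$, let the holder of $g_h$ pick her favorite remaining original good. That good is worth at least her $h$-th largest value.

## 3 Existence and Computation of Exact Shares

Our main result is the following.

**Theorem 3.1.** Let $0\le\gamma\le\gamma^*$. There is an allocation in which every agent $i$ receives at least
$$t_i=\min\Big\{\mathrm{TPS}_i,\ \frac{b_ic_i}{1-\gamma}\Big\}.$$
In particular, every agent with $\alpha_i\le\gamma$ receives at least $\mathrm{TPS}_i\ge\mathrm{APS}_i$. For rational $\gamma$, the allocation can be computed in polynomial time.

The second sentence follows because $\alpha_i\le\gamma$ gives $b_ic_i/(1-\gamma)\ge b_i$. To serve all agents with $\alpha_i\le\gamma^*$ in polynomial time, take $\gamma$ to be the largest such $\alpha_i$.

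### 3.1 The Algorithm

Agents with $c_i=0$ have $t_i=0$, and we remove them. The remaining entitlements sum to at most 1. Put $v_i(g)=\min\{u_i(g),t_i\}$.

We fix two parameters.

- If $\gamma\le\sqrt2-1$, let $\theta=\gamma$ and $\eta=0$.
- Otherwise let $\varepsilon=\frac12-\gamma$, so that $b_{\max}\le\varepsilon^2$, and let $\theta=\frac{1-\varepsilon}2$ and $\eta=\frac\varepsilon2$.

In both cases,
$$(1-\gamma)(1-\eta)\ge1-\theta.\tag{2}$$

We process the goods in the order $g_1,\dots,g_m$. In any *state* of this process, agent $i$ has:

- a *load* $\ell_i$, the $v_i$-value of the goods she holds;
- a *room* $R_i=t_i-\ell_i$, which we keep nonnegative;
- a *supply* $S_i$, the $v_i$-value of the unprocessed goods plus $\eta c_i$.

A *stake* $\rho_i\ge0$ represents a claim to a $\rho_i$ fraction of the supply, and is worth $\rho_iS_i$.

**Definition 3.2.** A stake $\rho_i$ is *admissible* if at least one of the following holds:

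1. $\rho_i=0$;
2. $S_i\le R_i$;
3. every unprocessed good $g$ has $v_i(g)\le R_i$, and $\rho_iS_i\le\theta R_i$.

The *potential* of a state is
$$\Phi=\max\Big\{\sum_i\frac{\ell_i+\rho_iS_i}{c_i}\ :\ \text{all }\rho_i\text{ admissible},\ \sum_i\rho_i\le1\Big\}.$$
Each agent's admissible stakes form a closed interval starting at 0. Computing $\Phi$ is therefore a fractional knapsack problem.

**Algorithm 1.**

1. For $g=g_1,\dots,g_m$, consider setting $g$ aside, and consider giving it to each agent with $v_i(g)\le R_i$. Choose the option that leads to the largest potential.
2. Using Fact 2.3, give each agent $i$ a piece of cake worth at least $t_i-\ell_i$ to her.
3. Distribute whatever is left arbitrarily.

### 3.2 Analysis

We show that the potential never decreases, and deduce that the cake suffices for Step 2. Primes denote quantities after the next good has been processed. The first observation is immediate from Definition 3.2.

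**Observation 3.3.** Suppose that $\rho_i>0$ is admissible and agent $i$ does not receive the next good. Then every stake $\rho_i'\ge0$ with $\rho_i'S_i'\le\rho_iS_i$ is admissible in the new state.

Define the decreasing function
$$\psi(x)=\frac{\sqrt{1-x}}{1+\sqrt{1-x}}=\frac12-\frac{x}{2(1+\sqrt{1-x})^2}.$$
For $0\le x\le\frac12$, it satisfies
$$\psi(x)\ge\max\Big\{\sqrt2-1,\ \frac12-\frac x5\Big\}.\tag{3}$$

**Claim 3.4.** In every state, if $S_i>R_i$, then $\theta\le\psi\big(R_i/(2S_i)\big)$.

*Proof.* Put $x=R_i/(2S_i)<\frac12$. If $\gamma\le\sqrt2-1$, apply (3). Otherwise $R_i\le t_i\le2b_ic_i\le2\varepsilon^2c_i$ and $S_i\ge\varepsilon c_i/2$. Hence $x\le2\varepsilon$, and (3) gives $\psi(x)\ge\theta$. ∎

The next lemma is the core of the proof. It sets the terms of a gamble for the next good between one agent and a group whose stakes total $a$. If the agent wins, she gains $s$. The group wins with probability $\pi$.

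**Lemma 3.5.** Let $g$ be the next good, and let agent $k$ have $S_k>0$ and an admissible stake $\rho$. Put $p=v_k(g)/S_k$, and suppose that $0\le a<p<a+\rho\le1$. Then there is an $s$ with $\max\{0,p-\rho\}\le s\le a$ such that:

- (i) $\pi:=\dfrac{s}{s+p-a}\ge a$;
- (ii) after $k$ receives $g$, the stake $\dfrac{\rho+s-p}{1-p}$ is admissible for her.

*Proof.* Take
$$s=\max\Big\{p-\rho,\ \frac{a(p-a)}{1-a}\Big\}.$$
Both terms are at most $a$, and the second is nonnegative. Part (i) is equivalent to $s(1-a)\ge a(p-a)$, so it holds.

Part (ii) holds if $s=p-\rho$, since the new stake is then 0. It also holds if $S_k\le R_k$, since both sides decrease by $v_k(g)$. Suppose that neither is the case, and put
$$r=\frac{R_k}{S_k}<1,\qquad h(x)=x-\frac{a(x-a)}{1-a}.$$
Then $\rho\le\theta r$, $s=p-h(p)$ and $h(p)<\rho$.

For $x\in[0,1]$, the AM–GM inequality gives
$$h(x)=(1-a)+\frac{1-x}{1-a}-2(1-x)\ \ge\ 2\sqrt{1-x}-2(1-x)=2x\psi(x).$$
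By Claim 3.4, it follows that $h(x)\ge2\theta x$ for $0\le x\le r/2$. In particular $h(r/2)\ge\theta r\ge\rho$. We also have $h(1)=1-a\ge\rho$. Since $h$ is affine, $h\ge\rho$ on all of $[r/2,1]$. Therefore $p<r/2$.

Measure values in units of $S_k$. Every later good is worth at most $p$, which is less than the new room $r-p$. The new stake is worth
$$\rho+s-p=\rho-h(p)\le\theta r-2\theta p\le\theta(r-p).$$
So condition 3 of Definition 3.2 holds. ∎

We record two consequences. The definition of $\pi$ gives $\pi(p-a)=(1-\pi)s$, and so
$$\pi(a+\rho-p)+(1-\pi)(\rho+s)=\rho.\tag{4}$$
For the same reason, the affine function
$$L(f)=\pi f+(1-\pi)(a-s)\frac{1-f}{1-p}$$
has $L(p)=a$. Since $p<1$ and $L(1)=\pi\ge a$, we obtain
$$L(f)\ge a\ \text{ for }f\ge p,\qquad L(f)\le a\ \text{ for }f\le p.\tag{5}$$

**Lemma 3.6.** Suppose that the stakes are admissible and sum to at most 1. Then there is a lottery that assigns the next good $g$, or sets it aside, and chooses new stakes, such that:

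- in every outcome, the rooms are nonnegative, and the stakes are admissible and sum to at most 1;
- $\mathbb E[\ell_i'+\rho_i'S_i']\ge\ell_i+\rho_iS_i$ for every agent $i$.

*Proof.* Agents with $\rho_iS_i=0$ receive nothing and get stake 0. Every other agent has room for $g$. Put $f_i=v_i(g)/S_i$ for these agents, and number them so that $f_1\ge\dots\ge f_q$.

Measure agent $i$'s values in units of $S_i$. Then $g$ is worth $f_i$ to her, and a new stake $\rho_i'$ is worth $\rho_i'(1-f_i)$. We must give her at least $\rho_i$ in expectation.

Let $k$ be the first index with $\rho_1+\dots+\rho_k>f_k$, and let $k=q+1$ if there is none. Put $G=\{1,\dots,k-1\}$ and $a=\sum_{i\in G}\rho_i$. Every $i\in G$ has $f_i\ge f_{k-1}\ge a$.

*Case 1: $k=q+1$ or $f_k\le a$.* Give $g$ to agent $i\in G$ with probability $\rho_i/a$, or set it aside if $G$ is empty. All stakes in $G$ become 0. Each $i\in G$ expects $\rho_if_i/a\ge\rho_i$.

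Each agent $j\ge k$ gets the stake $\rho_j/(1-f_j)$. It has the same worth as her old stake, so it is admissible by Observation 3.3. If such agents exist, then $f_j\le a<1$, and their new stakes sum to at most $(1-a)/(1-a)=1$.

*Case 2: $a<f_k$.* Apply Lemma 3.5 with $p=f_k$ and $\rho=\rho_k$. Each agent $j>k$ gets the admissible stake $\rho_j/(1-f_j)$. These stakes sum to at most $(1-a-\rho)/(1-p)$. The other agents take the following gamble.

- With probability $\pi$, the good goes to a member of $G$, chosen with probabilities $\rho_i/a$. All stakes in $G$ become 0, and $k$ gets the stake $\frac{a+\rho-p}{1-p}$.
- With probability $1-\pi$, the good goes to $k$, who gets the stake $\frac{\rho+s-p}{1-p}$. Each $i\in G$ gets the stake $\frac{\rho_i}{a}\cdot\frac{a-s}{1-p}$.

If $G$ is empty, then $s=\pi=0$ and only the second outcome occurs.

In both outcomes, the stakes of $G\cup\{k\}$ sum to $(a+\rho-p)/(1-p)$. So all stakes together sum to at most 1.

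Agent $k$'s stake is admissible in the first outcome by Observation 3.3, since $a<p$. It is admissible in the second by Lemma 3.5. The stakes in $G$ are admissible by Observation 3.3, since $f_i\ge p$ and $0\le s\le a$.

Finally, agent $k$ expects exactly $\rho$ by (4). Each $i\in G$ expects $\rho_iL(f_i)/a\ge\rho_i$ by (5). ∎

*Proof of Theorem 3.1.* In the initial state, take $\rho_i=\min\{b_i,\theta t_i/S_i\}$, or $\rho_i=b_i$ if $S_i=0$. These stakes are admissible and sum to at most 1. By Observation 2.2,
$$b_iS_i=b_i\big(v_i(M)+c_i\big)-(1-\eta)b_ic_i\ge t_i-(1-\eta)b_ic_i.$$
By (2) and the definition of $t_i$, also $\theta t_i\ge t_i-(1-\eta)b_ic_i$. The initial potential is therefore at least $\sum_it_i/c_i-(1-\eta)$.

Before each good is processed, apply Lemma 3.6 to stakes attaining $\Phi$. The expectation of $\sum_i(\ell_i'+\rho_i'S_i')/c_i$ is at least $\Phi$, so some outcome has potential at least $\Phi$. Thus Step 1 never decreases the potential.

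After the last good, $S_i=\eta c_i$, so the potential is at most $\sum_i\ell_i/c_i+\eta$. Comparing the two bounds gives
$$\sum_i\frac{t_i-\ell_i}{c_i}\le1.$$
Every term is nonnegative. By Fact 2.3, Step 2 can be carried out, and each agent receives at least $t_i$.

Each $\mathrm{TPS}_i$ is found by solving a piecewise linear equation with at most $m+1$ pieces. Step 1 solves $O(nm)$ fractional knapsack problems. Their coefficients, and the cake fractions in Step 2, have polynomial bit length. The running time is therefore polynomial. ∎

### 3.3 Impossibility Result

No ratio above $\frac12$ suffices, even for the APS and even when the utilities are almost identical.

**Theorem 3.7.** For every $n\ge5$, there is an instance with $b_{\max}=\frac3{2n+1}$ and all $\alpha_i<\frac12+\frac1n$ that has no APS allocation.

*Proof.* Let $\delta=\frac1{8n}$ and $c=(n-1)(\frac12-\delta)$. The cake is homogeneous, and we leave the utilities unnormalized.

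| | entitlement | 3 small goods, each | $n-1$ large goods, each | cake |
|---|---|---|---|---|
| agent $i<n$ | $\frac2{2n+1}$ | $\frac12$ | $\frac12+\delta$ | $c$ |
| agent $n$ | $\frac3{2n+1}$ | $(1-\delta)\frac12$ | $(1-\delta)(\frac12+\delta)$ | $c$ |

Let $V=u_1(M)=\frac{n+2}2+(n-1)\delta$. Then $V+c=n+\frac12$ and $b_nV<1$. All ratios are at most $V/(n+\frac12)<\frac12+\frac7{8n}$.

*The shares.* For an agent $i<n$, draw each large good alone with probability $b_i$, and each of the three pairs of small goods with probability $b_i/2$. These probabilities sum to 1, and each good is drawn with probability $b_i$. View the cake as a circle, and add a uniformly placed arc that brings the bundle's value to 1. The arc has expected value $b_ic$, so it contains each point with probability $b_i$. Hence $\mathrm{APS}_i\ge1$.

For agent $n$, draw a size in $\{1,2\}$ with mean $b_n(n+2)$, and then a uniformly random set of goods of that size. Add a uniformly placed arc that brings the value to
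$$b_n\big((1-\delta)V+c\big)=\tfrac32-\delta b_nV.$$
This is possible because this number exceeds the value of any two goods and is less than $c$. The arc has expected value $b_nc$. Hence $\mathrm{APS}_n\ge\frac32-\delta b_nV>\frac32-\delta$.

*Infeasibility.* Suppose that every agent $i<n$ receives at least 1. Let $y_i$ be the $u_1$-value of agent $i$'s goods, and let $w=\sum_{i<n}\max\{0,y_i-1\}$. The first $n-1$ agents use cake worth at least $(n-1)-(V-y_n)+w$. This leaves at most $\frac32-y_n-w$ for agent $n$, whose utility is therefore at most
$$\tfrac32-\delta y_n-w.$$

If $w>0$, then $w\ge\delta$. If $w=0$, each agent $i<n$ holds either at most one good or a pair of small goods, and only one such pair can be formed. Agent $n$ then holds at least two of the $n+2$ goods, so $y_n\ge1$. In both cases she receives at most $\frac32-\delta<\mathrm{APS}_n$. ∎

## 4 Mixed Chores

In this section, $u_i$ is a cost function, $M$ is a set of chores, and the cake is undesirable. Now $\mathrm{APS}_i$ is the infimum of all $t$ for which some random bundle always costs at most $t$, and contains each chore and each point of the cake with probability at least $b_i$. An APS allocation has $u_i(A_i)\le\mathrm{APS}_i$ for all $i$. Clearly
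$$\mathrm{APS}_i\ge t_i:=\max\Big\{b_i,\ \max_{g\in M}u_i(g)\Big\}.$$

**Theorem 4.1.** If $\alpha_i\le\gamma^*$ for all agents, then some allocation has $u_i(A_i)\le t_i\le\mathrm{APS}_i$ for all $i$.

*Proof.* We may assume that the chores are ordered by decreasing cost. To translate back, the holders of $g_m,\dots,g_1$ pick their cheapest remaining original chore, in that order.

Use the notation of Section 3.1 with $v_i=u_i$, $\gamma=\gamma^*$ and the present $t_i$. We make one change: if $\gamma>\sqrt2-1$, an agent with $t_i\ge\frac54b_i$ uses $\frac25$ in place of $\theta$ in Definition 3.2.

Claim 3.4 holds for each agent with her own parameter. By (3), we need only check agents with $t_i<\frac54b_i$ when $\gamma>\sqrt2-1$. For them $c_i\ge\frac12$ gives $R_i/(2S_i)\le5\varepsilon/2$, which suffices by (3). Lemma 3.5 uses only agent $k$'s parameter, so it remains valid.

Initially $S_i=\alpha_i+\eta c_i\le\theta\le\frac12$ by (2). Hence the stakes $\rho_i=b_i$ are admissible.

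Given admissible stakes summing to 1, we construct a lottery that always assigns the next chore $g$ to an agent with room for it. The new stakes will be admissible and sum to at least 1, and they will satisfy
$$\mathbb E[\ell_i'+\rho_i'S_i']\le\ell_i+\rho_iS_i\qquad\text{for all }i.\tag{6}$$
Scaling them down to sum to 1 preserves admissibility and (6).

Consider only agents with positive stakes. If $g$ costs one of them nothing, give it to her and keep all stakes. Otherwise number them so that $f_i=v_i(g)/S_i$ is nondecreasing, and put $x_i=\rho_i/f_i$. Let $k$ be the first index with $x_1+\dots+x_k\ge1$. It exists because $x_i\ge\rho_i$. Set
$$G=\{1,\dots,k-1\},\quad x=\sum_{i\in G}x_i<1,\quad p=f_k,\quad\rho=\rho_k,\quad a=\sum_{i\in G}\rho_i\le xp<p.$$
If $p<1$, each agent $j>k$ gets the stake $\rho_j/(1-p)$. It is worth no more than her old stake, so it is admissible.

*Case 1: $a+\rho\le p$.* Give $g$ to $i\in G$ with probability $x_i$, and to $k$ with probability $1-x\le x_k$. If $p<1$, all stakes in $G\cup\{k\}$ become 0, and the other stakes sum to at least 1. If $p=1$, then $S_k'=0$, so we give $k$ the stake 1 and everyone else the stake 0. Either way, (6) holds.

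*Case 2: $a+\rho>p$.* Take $s$ and $\pi$ from Lemma 3.5, and treat $k$ exactly as in Case 2 of Lemma 3.6. If $G$ is empty, nothing more is needed. Otherwise put
$$\bar f=\frac ax\le p,\qquad\mu=\frac{(a-s)(1-\bar f)}{a(1-p)}.$$
When the chore goes to $G$, choose its recipient with probabilities $x_i/x$, and set all stakes in $G$ to 0. When it goes to $k$, give each $i\in G$ the stake $\mu\rho_i/(1-f_i)$.

By (5), $L(\bar f)\le a$. This says that
$$\frac\pi x+(1-\pi)\mu\le1,$$
which is (6) for the members of $G$. Since $x<1$ and $\pi<1$, it also gives $\mu\le1$. So their stakes are admissible.

The number $\bar f$ is the $\rho_i$-weighted harmonic mean of the $f_i$ over $G$, so it is at most their weighted arithmetic mean. By Jensen's inequality, when $k$ takes the chore, the new stakes in $G$ sum to at least $\mu a/(1-\bar f)=(a-s)/(1-p)$. Thus the stakes sum to at least 1 in both outcomes. This completes the construction.

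For each chore, choose an outcome that does not increase $\sum_i(\ell_i+\rho_iS_i)/c_i$. This sum starts at $\sum_ib_i\alpha_i/c_i+\eta$ and ends at $\sum_i\ell_i/c_i+\eta$. Hence
$$\sum_i\frac{t_i-\ell_i}{c_i}\ge\sum_i\frac{b_i(1-\alpha_i)}{c_i}=1,$$
and every term on the left is nonnegative. By Fact 2.3, the whole cake can be distributed without any cost exceeding $t_i$. ∎

**Theorem 4.2.** Theorem 3.7 also holds for mixed chores.

*Proof.* Read the table in that proof as costs, and replace agent $n$'s factor $1-\delta$ by $1+\delta$. Her ratio exceeds that of the others by less than $\delta$, so it is below $\frac12+\frac1n$.

The same random sets, topped up with cake as before, give $\mathrm{APS}_i\le1$ for $i<n$ and $\mathrm{APS}_n\le\frac32+\delta b_nV<\frac32+\delta$.

Suppose that every agent $i<n$ has cost at most 1. Then $w=0$, and so $y_n\ge1$. Agent $n$ must take cake costing at least $\frac32-y_n$. Her total cost is at least $\frac32+\delta y_n>\mathrm{APS}_n$. ∎

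## 5 Relation with Other Fairness Notions

We return to goods. Extending the definition of Li et al. [2024], say that agent $i$ satisfies *weighted PROP$\alpha$* if $u_i(A_i)\ge b_i$, or if $u_i(A_i)+\alpha_iu_i(o)\ge b_i$ for some good $o\notin A_i$.

**Corollary 5.1.** There is a Pareto optimal allocation in which every agent with $\alpha_i\le\gamma^*$ receives her TPS and satisfies weighted PROP$\alpha$. If such an agent values no single good above $b_i$, she receives her full proportional share $b_i$.

*Proof.* The set of attainable utility vectors is compact [Dubins and Spanier, 1961]. Among the allocations that weakly dominate the one from Theorem 3.1 with $\gamma=\gamma^*$, choose one of maximum total utility. It is Pareto optimal.

If no good is worth more than $b_i$, then $\mathrm{TPS}_i=b_i$. Otherwise let $u_i(o)>b_i$. Either $o\in A_i$, and so $u_i(A_i)>b_i$, or Observation 2.2 gives
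$$u_i(A_i)+\alpha_iu_i(o)\ge b_ic_i+\alpha_ib_i=b_i.\qquad∎$$

With equal entitlements, $\mathrm{MMS}_i$ is the largest value that agent $i$ can secure for every bundle of an $n$-partition. Drawing a uniformly random bundle of that partition shows that $\mathrm{MMS}_i\le\mathrm{APS}_i$. So Theorem 3.1 also gives every agent with $\alpha_i\le\gamma^*$ her exact MMS. Theorem 3.7 uses unequal entitlements and makes no claim about the MMS.

## 6 Conclusion

We have shown that a constant indivisibility ratio makes exact AnyPrice shares attainable for additive agents with arbitrary entitlements, for both goods and chores. The threshold lies between $\sqrt2-1$ and $\frac12$, and it converges to $\frac12$ as entitlements become small.

We conjecture that it equals $\frac12$ without any restriction on the entitlements. Our analysis falls short of this only through the factor $\psi$ in Lemma 3.5, which matters when a good takes up slightly more than half of an agent's room. It would also be interesting to know whether exact shares can be combined with an envy-based guarantee at a constant ratio.
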